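# THE SHARP COST OF UNIFORM VARIANCE REDUCTION FOR THE CVAR OF LINEAR PORTFOLIOS UNDER HOMOTHETIC WEIBULL-TYPE TAILS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When Conditional Value at Risk (CVaR) is minimised with importance sampling (IS), one sampler can be logarithmically efficient at many decisions at once. This paper determines how good such a sampler can be. We consider linear portfolios of a fixed number $d$ of assets. Their density has a Weibull-type tail and, up to a homogeneous factor, level sets that are dilates of a star-shaped set $K$, which need not be smooth or convex. As the tail level $\beta$ tends to zero, the minimax relative second moment, divided by $\log^{(d-1)/2}(1/\beta)$, converges to an explicit multiple of a centro-affine surface area of the convex hull of $K$. If the sampler must also serve a multiplicative range of thresholds, the exponent becomes $(d+1)/2$, and we again find the constant. When the area is positive, explicit radial samplers attain both limits after a correction of vanishing weight.

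## 1 INTRODUCTION

Let $X$ be a vector of $d\ge2$ asset losses with density $f$, and put $k=d-1$. A portfolio $\theta$ with $\mathbf 1^\top\theta=1$ is determined by its first $k$ weights $t\in\mathbb R^k$, and we write $\ell_t(x)=\theta^\top x$ for its loss. If $v_\beta(t)$ is the $(1-\beta)$-quantile of $\ell_t(X)$, the CVaR of the portfolio is
$$
C_\beta(t)=E[\ell_t(X)\mid \ell_t(X)\ge v_\beta(t)]=\min_{u}\ \big[u+\beta^{-1}E(\ell_t(X)-u)^+\big]. \tag{1}
$$
This function is convex in $t$ (Rockafellar and Uryasev 2000). It is usually minimised over a set $\Theta$ after replacing the expectation by a sample average.

Suppose the samples are drawn from a density $q$ and weighted by $f/q$. At $u=v_\beta(t)$, the variance per sample of the estimated objective is $(C_\beta(t)-v_\beta(t))^2\,(M_\beta(q,t)-1)$, where
$$
M_\beta(q,t)=\int \frac{p_{t,\beta}^2}{q}\,dx,\qquad p_{t,\beta}=\frac{(\ell_t-v_\beta(t))^+f}{E(\ell_t(X)-v_\beta(t))^+}. \tag{2}
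$$
At the optimal decision, this quantity governs the error in the estimated optimal value (Shapiro 1991). Under the tail model below, plain sampling has $M_\beta(f,t)\sim2/\beta$. The choice $q=p_{t,\beta}$ gives $M_\beta=1$, but it presupposes the decision that one is trying to find. He et al. (2021) and Lam and Meesena (2026) address this circularity by adapting the sampler to the iterates.

Deo, Murthy and Sarker (2022) take another route. They apply the self-structuring transformation of Deo and Murthy (2021) and obtain one sampler that is logarithmically efficient uniformly over a set of decisions and a multiplicative range of thresholds. This uniformity is what allows a retrospective approximation scheme to use one sample throughout each subproblem. Their guarantee, like those in Deo and Murthy (2023), amounts to $M_\beta=\beta^{-o(1)}$, and so does not reveal what uniformity costs.

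We therefore study the minimax values
$$
V_\beta=\inf_q\sup_{t\in\Theta}M_\beta(q,t),\qquad 
W_\beta=\inf_q\ \sup_{\beta^\kappa\le\beta'\le\beta}\ \sup_{t\in\Theta}M_{\beta'}(q,t), \tag{3}
$$
where $\kappa>1$ is fixed and $q$ ranges over all densities. The worst case is the relevant one for a sampler fixed in advance: by convexity, every $t$ is optimal once a suitable deterministic linear cost is added to (1).

Under Assumptions 1 and 2 below, we find the limits of $V_\beta/\log^{(d-1)/2}(1/\beta)$ and $W_\beta/\log^{(d+1)/2}(1/\beta)$. Both are explicit multiples of
$$
\Omega=\int_\Theta\sqrt{\det\big(\nabla^2h(t)/h(t)\big)}\,dt,
$$
where $h$ is the limit of the rescaled objective $C_\beta$. The cost of not knowing the decision is thus an integrated curvature of the function being minimised. In convex geometry, $\Omega$ is known as a centro-affine surface area (Lutwak 1996).

The closest work in simulation is the following. Glasserman and Juneja (2008) use continuous mixtures of exponential twists to obtain efficiency over an interval of thresholds for a scalar sum. Beh and Morio (2026) characterise optimal densities for finitely many expectations, including minimax densities. Our lower bounds start from the same Cauchy–Schwarz inequality as theirs. Wang, Katsevich and Tong (2026) use local geometry to design samplers for a single rare event. The union of the excess regions of all decisions is the risk region of Fairbrother, Turner and Wallace (2022).

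Geometers call such a union of small half-spaces a wet part. For uniform measures on convex bodies, its size is described by cap coverings (Bárány and Larman 1988) and by affine surface area (Schütt and Werner 1990). Pafis (2026) extends cap coverings to log-concave measures, up to dimensional constants. Counting caps suggests the order $\log^{(d-1)/2}(1/\beta)$ for a Gaussian vector. To our knowledge, the limits in (3) and the optimal samplers have not been identified even in that case.

The main difficulty is that (3) involves every decision. Without smoothness, a Laplace approximation is available only at almost every point of positive curvature, and it is not uniform. We use the convexity of CVaR to show that all remaining decisions can be served by a vanishing fraction of the samples.

**Notation.** Limits are taken as $\beta\to0$, or along any sequence of such levels, with $d$ fixed. We write $\mathrm{RV}(a)$ for the functions regularly varying at infinity with index $a$. The symbol $|\cdot|$ denotes Euclidean norm or Lebesgue measure, and $B^\rho$ is the closed $\rho$-neighbourhood of a set $B$. The positive constants $c$ and $C$ do not depend on $\beta$ and may change between lines. We set $0/0=0$.

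## 2 THE COST OF UNIFORMITY OVER DECISIONS

### 2.1 Tail Model

Let $K\subset\mathbb R^d$ be compact, star-shaped about the origin, and equal to the closure of its interior. Its gauge is $\|x\|=\inf\{s>0:x\in sK\}\in[0,\infty]$.

**Assumption 1.** The density of $X$ is $f(x)=b(x)\exp(-\Lambda(\|x\|))$, with $f=0$ where $\|x\|=\infty$. Here:

1. $\Lambda$ is continuous on $[0,\infty)$ and has a positive continuous derivative on $(0,\infty)$, with $\Lambda'\in\mathrm{RV}(\alpha-1)$ for some $\alpha>0$.
2. $b\ge0$ is positively homogeneous of some order $\nu>-d$ and integrable on $K$. It is positive and continuous outside a closed cone of measure zero.

**Assumption 2.** The set $\Theta\subset\mathbb R^k$ is compact and convex with nonempty interior. The function $h(t)=\max_{y\in K}\ell_t(y)$ is positive on $\Theta$.

These assumptions allow light tails, heavy Weibull tails ($\alpha<1$) and densities supported on an orthant. Section 4 gives examples. Unlike the model of Deo, Murthy and Sarker (2022), they require linear losses, a common tail index, and an exact form for the density.

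Throughout, put
$$
L=\log(1/\beta),\qquad \lambda=\alpha L,\qquad r=\Lambda^{-1}(L).
$$
Lemma 1 below shows that $C_\beta/r\to h$. The convex function $h$ has a Hessian $H(t)$ almost everywhere (see the Appendix). Let $G$ be the set of interior points of $\Theta$ at which $H$ exists and is positive definite. Define
$$
\omega(t)=\sqrt{\det H(t)/h(t)^k}\ \text{ on }G,\qquad \omega=0\ \text{ elsewhere},\qquad \Omega=\int\omega(t)\,dt<\infty .
$$
For $t\in G$, the loss $\ell_t$ has a unique maximiser $y(t)$ in $K$. This is the dominating point of the decision $t$.

### 2.2 The Minimax Second Moment

> **Algorithm 1: Radial samplers (for $\Omega>0$)**
>
> **1. Draw a decision.** Sample $T$ from the density $\omega/\Omega$.
>
> **2a. One tail level.** Independently sample $\zeta\sim\mathrm{Gamma}\big(\frac{d+7}4,1\big)$. Return $Z=\frac{v_\beta(T)}{h(T)}\big(1+\frac\zeta\lambda\big)\,y(T)$.
>
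> **2b. A range of levels.** Independently sample $m$ with density proportional to $m^{k/2}$ on $[L-\sqrt L,\ \kappa L+\sqrt L]$. Return $Z=\Lambda^{-1}(m)\,y(T)$.

Let $q^a_\beta$ and $q^b_\beta$ be the densities of the two outputs. A *vanishing correction* of densities $q_\beta$ is a family $(1-\varepsilon_\beta)q_\beta+\varepsilon_\beta\tilde q_\beta$, where each $\tilde q_\beta$ is a density and $\varepsilon_\beta\to0$.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$
V_\beta=\big(c_d\,\Omega+o(1)\big)\left(\frac{\alpha L}{2\pi}\right)^{(d-1)/2},\qquad c_d=\frac{2\,\Gamma\!\left(\frac{d+7}4\right)^2}{\Gamma\!\left(\frac{d+5}2\right)} .
$$
*If $\Omega>0$, a vanishing correction of $q^a_\beta$ attains this value.*

When $\Omega>0$, the best uniform ratio of the IS variance to the plain sampling variance is therefore asymptotic to $\frac12c_d\Omega\,\beta\,(\alpha L/2\pi)^{(d-1)/2}$. In particular, uniformly bounded relative error is impossible. The limit depends on the law of $X$ only through $\alpha$ and the convex hull of $K$.

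**Remark 1.** The excess region of one decision overlaps appreciably with those of decisions at distance of order $\lambda^{-1/2}$ in the metric $H/h$. The set $\Theta$ has volume $\Omega$ in this metric, which explains the factor $\Omega\lambda^{k/2}$. The density $\omega/\Omega$ is an asymptotically least favourable prior on decisions, much as Jeffreys' prior is for entropy risk (Clarke and Barron 1994). The Gamma shape grows with $d$ because a deeper sample serves more decisions.

**Remark 2.** Step 2a and the corrections use the function $v_\beta$. The samplers are benchmarks, and we do not propose them as black-box algorithms. The lower bounds hold even for a designer who knows $v_\beta$.

## 3 RANGES OF THRESHOLDS AND IS TRANSFORMATIONS

An optimiser varies $u$ in (1) as well as $t$. Since $v_{\beta^\kappa}(t)\sim\kappa^{1/\alpha}v_\beta(t)$, the value $W_\beta$ measures uniformity over a multiplicative range of thresholds. This is the kind of uniformity considered in Proposition 1 of Deo, Murthy and Sarker (2022).

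**Theorem 2.** *Under Assumptions 1 and 2, for fixed $\kappa>1$,*
$$
W_\beta=\big(\Omega+o(1)\big)\,\frac{\kappa^{(d+1)/2}-1}{2(d+1)}\left(\frac{\alpha}{4\pi}\right)^{(d-1)/2}L^{(d+1)/2}.
$$
*If $\Omega>0$, a vanishing correction of $q^b_\beta$ attains this value.*

Step 2b requires no quantiles. We next compare the two benchmarks with samplers obtained by transforming $X$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $\mathbf T_\beta$ be measurable maps such that $\mathbf T_\beta(X)$ has a density $q_\beta$. The following hold for all small $\beta$.*

*(a) If $|\mathbf T_\beta(x)|\le C|x|\log L$ for all $x$, then $M_\beta(q_\beta,t)\ge\exp\big(L/(\log L)^{\alpha+1}\big)$ for every $t\in\Theta$.*

*(b) If $\Omega>0$, there is $\sigma\in[1/2,1]$, depending on $\beta$, with the following property. When the asset losses are $\sigma X$ and the sampler is $\mathbf T_\beta(\sigma X)$, the supremum of $M_\beta$ over $\Theta$ is at least $cL^{(d+1)/2}$.*

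Part (a) applies to the transformation of Deo, Murthy and Sarker (2022) for any fixed value of its parameter. Its relative second moment thus exceeds every power of $L$. Part (b) shows that, when $\Omega>0$, a map chosen without knowing the scale of $X$ cannot attain the order in Theorem 1 at all scales in $[1/2,1]$.

## 4 EXAMPLES

Put $\bar\theta=\theta/h$. Where $h$ is smooth, the quadratic form $H/h$ equals $d\bar\theta^\top dy$, because $\theta^\top dy=0$.

**Example 1 (Elliptical laws).** If $K=\{x^\top\Sigma^{-1}x\le1\}$, then $y=\Sigma\bar\theta$. Hence $d\bar\theta^\top dy=|dn|^2$ for the unit vector $n=\Sigma^{1/2}\bar\theta$, and $\Omega$ is the solid angle swept out by $\Sigma^{1/2}\theta$. For long-only portfolios of two centred Gaussian assets with correlation $\rho\in(-1,1)$,
$$
V_\beta\sim c_2\arccos(\rho)\sqrt{L/\pi},\qquad c_2\approx0.77 .
$$

For a given $\alpha$ and unrestricted weights, these laws have the largest constant among all those with symmetric $K$. This is the centro-affine isoperimetric inequality of Lutwak (1996), in the following form.

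**Proposition 2.** *If $K=-K$, then $\Omega\le\pi^{d/2}/\Gamma(d/2)$. The bound is approached as $\Theta\uparrow\mathbb R^k$ if and only if the convex hull of $K$ is an ellipsoid.*

**Example 2 (Independent Weibull losses).** Let $P(X_i>x)=e^{-x^\alpha}$ for $x\ge0$, and let $\Theta$ describe the long-only portfolios. For $\alpha>1$ we have $y_i=n_i^{2/\alpha}$ and $\bar\theta_i=n_i^{2-2/\alpha}$, where $n$ ranges over the positive part of the unit sphere. Thus $d\bar\theta^\top dy=4(\alpha-1)\alpha^{-2}|dn|^2$, and
$$
\Omega=\left(\frac{\sqrt{\alpha-1}}{\alpha}\right)^{d-1}\frac{\pi^{d/2}}{\Gamma(d/2)} .
$$
For $\alpha\le1$ we have $h=\max_i\theta_i$, so $\Omega=0$ and $V_\beta=o(L^{(d-1)/2})$. Our results do not give the exact order when $\Omega=0$.

**Example 3 (A Gaussian copula).** Let $N$ be a centred Gaussian vector with unit variances and nonsingular correlation matrix $R$. Put $X_i=\operatorname{sign}(N_i)|N_i|^{2/\alpha}$. Assumption 1 holds, with $K$ the image of $\{n^\top R^{-1}n\le1\}$ under the same power map.

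Suppose the last column of $R$ has no zero entry. The coordinate $n_d$ has a unique, nondegenerate maximum on the ellipsoid at that column, and the power map is a local diffeomorphism there. By the implicit function theorem, $H$ is positive definite near $t=0$. Hence $\Omega>0$ for long-only portfolios. For $\alpha\le1$, arbitrarily weak correlation therefore raises the cost from $o(L^{(d-1)/2})$ to the Gaussian order.

## 5 PROOFS

An invertible linear change of variables preserves Assumption 1, so we may take $\ell_t(x)=t^\top x'+x_d$ for $x=(x',x_d)$. Fix $\delta>0$ such that $h>0$ on $\Theta^{2\delta}$, and let $U=\Theta^\delta$. Define
$$
s_\beta(t)=\frac{v_\beta(t)}{h(t)},\qquad \xi_t(x)=\lambda\left(\frac{\ell_t(x)}{v_\beta(t)}-1\right),\qquad\text{so that}\quad p_{t,\beta}=\frac{\xi_t^+f}{E\xi_t^+}.
$$
Facts (F1)–(F4) on convex functions are stated in the Appendix.

Write $e^{-\Lambda(\|x\|)}=\int_{\|x\|}^\infty\Lambda'(u)e^{-\Lambda(u)}du$. Fubini's theorem gives
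$$
P(X\in A)=\int_0^\infty u^{d+\nu}\Lambda'(u)e^{-\Lambda(u)}\int_{K\cap u^{-1}A}b(y)\,dy\,du. \tag{4}
$$
Thus $X$ has the law of a product $\varrho Y$ of independent variables, where $Y$ has density proportional to $b$ on $K$. By Karamata's theorem and l'Hôpital's rule, $\bar F(u)=P(\varrho>u)$ satisfies
$$
-\log\bar F(u)\sim\Lambda(u),\qquad -u\bar F'(u)/\bar F(u)\sim u\Lambda'(u)\sim\alpha\Lambda(u)\qquad(u\to\infty). \tag{5}
$$
In particular, for fixed $\eta>0$, the event $\{\varrho>(1+\eta)r\}$ contributes at most $\beta^{(1+\eta)^\alpha+o(1)}$ to any fixed moment of $\varrho$.

### 5.1 Estimates Valid at Every Decision

For fixed $t$, the next lemma is close to known results on random contractions (Hashorva, Pakes and Tang 2010). We need it uniformly in $t$.

**Lemma 1.** *Uniformly in $t\in\Theta^{2\delta}$:*

*(a) $s_\beta(t)\sim r$ and $\partial\log s_\beta(t)/\partial L\sim1/\lambda$.*

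*(b) $P(\xi_t>z)\sim\beta e^{-z}$ for bounded real $z$. For small $\beta$, $P(\xi_t>z)\le\beta(1+z/8)^{-4}$ for all $z\ge0$.*

*(c) $E\xi_t^+\sim\beta$, $\ E(\xi_t^+)^2\sim2\beta$, and $C_\beta(t)=v_\beta(t)\big(1+(1+o(1))/\lambda\big)$.*

**Proof.** Let $S_t=\ell_t(Y)/h(t)\le1$ and fix $\varepsilon\in(0,1)$. The probability $P(S_t>1-\varepsilon/2)$ is positive, since $K$ is the closure of its interior. It is lower semicontinuous in $t$, and hence at least some $c_\varepsilon>0$. For $s>0$, put $\Phi_t(s)=P(\varrho S_t>s)$. Then
$$
\Phi_t(s)=E[\bar F(s/S_t);S_t>0],\qquad -s\Phi_t'(s)=E[-(s/S_t)\bar F'(s/S_t);S_t>0].
$$
By (5), the event $\{S_t\le1-\varepsilon\}$ contributes at most $\exp(-((1-\varepsilon)^{-\alpha}+o(1))\Lambda(s))$ to either expectation. This is negligible, because
$$
c_\varepsilon\bar F\big(s/(1-\varepsilon/2)\big)\le\Phi_t(s)\le\bar F(s).
$$
Apply (5) on the complementary event and let $\varepsilon\to0$. Uniformly in $t$, as $s\to\infty$,
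$$
-\log\Phi_t(s)\sim\Lambda(s),\qquad -s\Phi_t'(s)/\Phi_t(s)\sim\alpha\Lambda(s).
$$
Since $\Phi_t(s_\beta(t))=\beta$, this proves (a). Integrating the second relation from $s_\beta(t)$ to $s_\beta(t)(1+z/\lambda)$ gives the limit in (b). It also gives the bound $\beta(1+z/\lambda)^{-\lambda/2}\le\beta(1+z/8)^{-4}$ for large $\lambda$. Part (c) follows by dominated convergence and (1). ∎

For $B\subset\Theta$, define
$$
N_\beta(B)=\beta^{-1}E\sup_{t\in B}\xi_t^+ .
$$
This is subadditive in $B$, and it will bound the cost of serving all decisions in $B$. The next proof adds a measure to a dual one so that every section has large mass. We adapt this device from Naszódi, Nazarov and Ryabogin (2020).

**Lemma 2.** *(a) $N_\beta(\Theta)=O(\lambda^{k/2})$.*

*(b) Let $\varepsilon>0$. If sets $B_\beta\subset\Theta$ satisfy $\limsup|B_\beta^{R/\sqrt\lambda}|\le\varepsilon$ for every $R>0$, then $\limsup\lambda^{-k/2}N_\beta(B_\beta)\le C\sqrt\varepsilon$.*

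*(c) Let $F\subset\Theta$ be a compact set on which $H$ exists and is singular. For every $\varepsilon>0$ there is $\rho>0$ with $\limsup\lambda^{-k/2}N_\beta(F^\rho\cap\Theta)\le\varepsilon$.*

**Proof.** The functions $\phi_\beta=C_\beta/r$ are convex on $\mathbb R^k$ and converge to $h$ uniformly on $\Theta^{2\delta}$. For $\gamma\in(0,1]$, let $\mu_{\beta,\gamma}$ and $\mu_\gamma$ be the Monge–Ampère measures of $\phi_\beta+\gamma|t|^2$ and $h+\gamma|t|^2$. By (F3), $\mu_{\beta,\gamma}(U)$ stays bounded.

We claim that, for $\beta$ below a threshold depending on $\gamma$, all $A>0$ and all nonempty $B\subset\Theta$,
$$
N_\beta(B)\le1+C\lambda^{k/2}\int_U\frac{A\,dt+A^{-1}\mu_{\beta,\gamma}(dt)}{1+\gamma\lambda\operatorname{dist}(t,B)^2}, \tag{6}
$$
where $C$ does not depend on $\gamma$, $A$ or $B$.

Put $\eta=\gamma\delta^2/(2\max_Uh)$. We have $\sup_\Theta\xi_t^+(x)\le C\lambda\|x\|/r$. By the remark after (5), the event $\{\|X\|>(1+\eta)r\}$ therefore contributes at most $1$ to $N_\beta(B)$.

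Now fix $x$ with $\|x\|\le(1+\eta)r$, and fix $t_0\in B$ with $\xi_{t_0}(x)>0$. Consider the strongly convex function and its section
$$
g(t)=\phi_\beta(t)-\ell_t(x)/r+\gamma|t-t_0|^2,\qquad S=\{g\le\min g+1/\lambda\}.
$$
By Lemma 1, there are constants with $0<a_1\le v_\beta/r\le a_2$ on $U$. Moreover, on $U$,
$$
\lambda g(t)=\frac{v_\beta(t)}r\big(1+o(1)-\xi_t(x)\big)+\gamma\lambda|t-t_0|^2, \tag{7}
$$
with an error term that does not depend on $x$. Hence $\lambda g(t_0)\le2a_2-a_1\xi_{t_0}(x)$.

On $\partial U$, the inequality $\ell_t(x)\le\|x\|h(t)$ gives $g\ge\gamma\delta^2/2-o(1)$. The convex set $\{g\le g(t_0)+1/\lambda\}$ thus contains $t_0$ and misses $\partial U$. It follows that $S\subset U$.

Let $a_3=(1+2a_2)/a_1$. For $t\in S$, equation (7) and the bound $\lambda g(t)\le\lambda g(t_0)+1$ give
$$
0<a_1\xi_{t_0}(x)+\gamma\lambda|t-t_0|^2\le\frac{v_\beta(t)}r\big(\xi_t(x)+a_3\big)\le a_2\big(\xi_t(x)+a_3\big). \tag{8}
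$$
The Monge–Ampère measure of $g$ is $\mu_{\beta,\gamma}$. By (F4), the measure $\Pi=A\,dt+A^{-1}\mu_{\beta,\gamma}$ satisfies
$$
\Pi(S)\ge2\sqrt{|S|\,\mu_{\beta,\gamma}(S)}\ge c\lambda^{-k/2}.
$$
Averaging (8) over $S$ yields
$$
\xi_{t_0}(x)\le C\lambda^{k/2}\int_U\Big(\xi_t(x)+a_3-\frac{\gamma\lambda}{a_2}\operatorname{dist}(t,B)^2\Big)^+\Pi(dt).
$$
The right side does not involve $t_0$. By Lemma 1(b), $E(\xi_t+a_3-z)^+\le C\beta/(1+z)$ for $z\ge0$. Taking the supremum over $t_0$ and then expectations proves (6).

For (a), take $A=\gamma=1$. For (b), take $\gamma=1$ and $A=\varepsilon^{-1/2}$. The integral in (6) has upper limit at most $A(\varepsilon+|U|R^{-2})+C/A$, and we let $R\to\infty$.

For (c), take $2\rho<\delta$ and $B=F^\rho\cap\Theta$. The denominator in (6) tends to infinity uniformly outside $F^{2\rho}$. By (F3), the integral has upper limit at most $A|U|+A^{-1}\mu_\gamma(F^{2\rho})$. By (F2),
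$$
\lim_{\rho\to0}\mu_\gamma(F^{2\rho})=\mu_\gamma(F)=\int_F\det(H+2\gamma I)\,dt .
$$
This tends to zero with $\gamma$, by dominated convergence. It remains to choose $A$, then $\gamma$, then $\rho$ small enough. ∎

### 5.2 The Local Limit at a Typical Decision

If $y$ maximises $\ell_t$ over $K$, then $y'\in\partial h(t)$. For $t\in G$, this gives $y(t)=(\nabla h(t),\,h(t)-t^\top\nabla h(t))$. Also $\|y(t)\|=1$, because $h(t)>0$.

The map $(s,t)\mapsto s\,y(t)$ is injective on $(0,\infty)\times G$. Indeed, equal gradients at two points would make $h$ affine between them, which contradicts $H\succ0$. The Jacobian is $s^kh\det H$, as one sees after the shear $x\mapsto(x',\ell_t(x))$. Call the image $\mathcal C$. By (F2), the law of $X$ on $\mathcal C$ is
$$
s^{k+\nu}e^{-\Lambda(s)}J(t)\,ds\,dt,\qquad J(t)=b(y(t))\,h(t)\det H(t), \tag{9}
$$
where we set $J=0$ outside $G$. In particular, $J$ is integrable.

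Call $t_0\in G$ *typical* if it is a Lebesgue point of $J$ and $\omega$, and $b$ is positive and continuous at $y(t_0)$. Almost every point of $G$ is typical, since the positive Jacobian makes the preimage of a null cone null. For typical $t_0$, a subscript $0$ denotes evaluation at $t_0$. Put
$$
t^z=t_0+(\lambda H_0/h_0)^{-1/2}z,\qquad\text{so that}\quad dt=\lambda^{-k/2}\omega_0^{-1}dz .
$$
Then $J(t^z)/J_0\to1$ and $\omega(t^z)/\omega_0\to1$ in $L^1_{\rm loc}(dz)$.

We parametrise $\mathcal C$ by $x(t,\zeta)=s_\beta(t)(1+\zeta/\lambda)\,y(t)$, and write $\hat f(t,\zeta)$ for the density (9) in these coordinates. For smooth convex $K$, the next lemma corresponds to the Gauss-exponential limit of Balkema and Embrechts (2007).

**Lemma 3.** *Let $t_0$ be typical. Uniformly for bounded $w,z,\zeta$ with $t^z\in G$, we have $\Lambda(s_\beta(t^z))=L+O(\log L)$ and*
$$
\xi_{t^w}(x(t^z,\zeta))=\zeta-\tfrac12|z-w|^2+o(1),\qquad
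\hat f(t^z,\zeta)\sim\beta\Big(\frac\lambda{2\pi}\Big)^{k/2}\omega_0\,e^{-\zeta}\,\frac{J(t^z)}{J_0}. \tag{10}
$$

**Proof.** By (F1),
$$
\ell_{t^w}(y(t^z))=h(t^z)+\nabla h(t^z)^\top(t^w-t^z)=h(t^w)\Big(1-\frac{|z-w|^2+o(1)}{2\lambda}\Big). \tag{11}
$$
For any $s\sim r$, we also have $\Lambda(s(1+\zeta/\lambda))=\Lambda(s)+\zeta+o(1)$. We show that for such $s$ and bounded $w$,
$$
P\big(\ell_{t^w}(X)>s\,h(t^w)\big)\sim(2\pi)^{k/2}\lambda^{-1-k/2}\,\frac{J_0}{\omega_0}\,s^{d+\nu}e^{-\Lambda(s)}. \tag{12}
$$

*Lower bound.* Integrate (9) over the points $s(1+\zeta/\lambda)y(t^z)$ with $(z-w,\zeta)$ in a fixed compact subset of $\{\zeta>|z-w|^2/2\}$. By (11), these points lie in the event for small $\beta$. The integral of $e^{-\zeta}$ over the whole region is $(2\pi)^{k/2}$. Exhausting the region gives the lower bound in (12).

*Upper bound.* Use (4) with $u=s(1+\zeta/\lambda)$. Only $\zeta>0$ contributes. In the inner integral, change variables to
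$$
\chi=\lambda\big(h(t^w)-\ell_{t^w}(y)\big),\qquad n=\sqrt\lambda\,\big(y'-\nabla h(t_0)-H_0(t^w-t_0)\big).
$$
Then $dy=\lambda^{-1-k/2}dn\,d\chi$, and the domain lies in the cap $\{y\in K:0\le\chi\le\zeta h(t^w)\}$.

Apply $\ell_t(y)\le h(t)$ at $t=t^w+\tau/\sqrt\lambda$. By (F1), uniformly for $y\in K$ and bounded $\tau$,
$$
\tau^\top n\le\chi+\tfrac12\tau^\top H_0\tau+o(1).
$$
Unit vectors $\tau$ give $|n|\le\chi+C$. The cap therefore has volume at most $C\lambda^{-1-k/2}(1+\zeta)^d$ for every $\zeta>0$. For fixed $\zeta$, we may then take $\tau=H_0^{-1}n$, which gives $\frac12n^\top H_0^{-1}n\le\chi+o(1)$. So the volume is at most
$$
(1+o(1))\,\lambda^{-1-k/2}(2\pi)^{k/2}\sqrt{\det H_0}\ \frac{(\zeta h_0)^{1+k/2}}{\Gamma(2+k/2)} .
$$

Since $y(t_0)$ is the unique maximiser, the caps shrink to it as $\beta\to0$ and $\zeta/\lambda\to0$. Choose $\varepsilon_0>0$ so small that, for small $\beta$ and $\zeta\le\varepsilon_0\lambda$, the function $b$ is bounded on the cap and
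$$
u^{d+\nu}\Lambda'(u)e^{-\Lambda(u)}du\le Cs^{d+\nu}e^{-\Lambda(s)}e^{-\zeta/2}d\zeta .
$$
For fixed $\zeta$, the left side is asymptotic to $s^{d+\nu}e^{-\Lambda(s)}e^{-\zeta}d\zeta$. The range $\zeta>\varepsilon_0\lambda$ contributes at most $\bar F((1+\varepsilon_0)s)$, which is negligible by (5). Dominated convergence now gives the upper bound in (12), because $J_0/\omega_0=b(y(t_0))\,h_0^{1+k/2}\sqrt{\det H_0}$.

*Conclusion.* Take $s=s_\beta(t^w)$ in (12), so that the left side equals $\beta$. This gives $\Lambda(s_\beta(t^w))=L+O(\log L)$ and, with (9), the formula for $\hat f$. It also gives $\Lambda(s_\beta(t^w))-\Lambda(s_\beta(t_0))\to0$, that is, $s_\beta(t^w)/s_\beta(t_0)=1+o(1/\lambda)$. Together with (11), this proves the formula for $\xi_{t^w}$. ∎

Integration in polar coordinates shows that
$$
I_j(\zeta):=(2\pi)^{-k/2}\int_{\mathbb R^k}\big((\zeta-\tfrac12|z|^2)^+\big)^jdz=\frac{j!\,\zeta^{j+k/2}}{\Gamma(j+1+k/2)},\qquad \zeta>0,\ j=1,2 .
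$$
Hence $p_\infty(z,\zeta)=(2\pi)^{-k/2}(\zeta-\frac12|z|^2)^+e^{-\zeta}$ is a probability density, and
$$
\iint p_\infty^2=(2\pi)^{-k/2}\int_0^\infty I_2(\zeta)e^{-2\zeta}d\zeta=\tfrac14(4\pi)^{-k/2}. \tag{13}
$$
For bounded $w$, express $p_{t^w,\beta}$ on $\mathcal C$ as a density in the coordinates $(z-w,\zeta)$. By (10) and Lemma 1(c), it converges to $p_\infty$ in $L^1_{\rm loc}$. Since $p_\infty$ has mass one,
$$
p_{t^w,\beta}\to p_\infty\ \text{ in }L^1\text{ in these coordinates, and its mass outside }\mathcal C\text{ tends to }0. \tag{14}
$$

### 5.3 From Typical Decisions to All Decisions

The correction is a defensive mixture (Hesterberg 1995) of envelope densities, of the kind used in sensitivity sampling (Langberg and Schulman 2010). We treat two cases together:

- $\mathcal I=\{\beta\}$ and $n_\beta=\lambda^{k/2}$;
- $\mathcal I=[\beta^\kappa,\beta]$ and $n_\beta=L\lambda^{k/2}$.

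**Lemma 4.** *Let $q_\beta$ be densities and let $V\ge0$. Suppose that*
$$
\limsup\int p_{t,\beta'}\min\Big\{\frac{p_{t,\beta'}}{n_\beta\,q_\beta},\,A\Big\}dx\le V \tag{15}
$$
*for every $A<\infty$, every typical $t_0$, and all sequences with $\beta\to0$, $\beta'\in\mathcal I$ and $t=t_0+O(\lambda^{-1/2})$. Then some vanishing correction $q$ of $q_\beta$ satisfies $\sup_{\beta'\in\mathcal I}\sup_{t\in\Theta}M_{\beta'}(q,t)\le(V+o(1))n_\beta$.*

**Proof.** Consider the levels $\beta_j=\beta e^{-j}$ that lie in $\mathcal I$, for $j=0,1,\dots$. For nonempty $B\subset\Theta$, let $q_B$ be the equal mixture, over these levels, of the densities proportional to $f\sup_{t\in B}\xi_t^+$.

If $\beta_j/e<\beta'\le\beta_j$, then $p_{t,\beta'}\le Cp_{t,\beta_j}$. This holds because $v_{\beta'}\ge v_{\beta_j}$ and, by Lemma 1, the normalising constants in (2) are comparable. Therefore
$$
p_{t,\beta'}\le Cn_\beta\,\bar N(B)\,q_B\quad(t\in B,\ \beta'\in\mathcal I),\qquad \bar N(B)=\lambda^{-k/2}\max_jN_{\beta_j}(B). \tag{16}
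$$
Lemma 2 applies to $\bar N$, up to a factor $\kappa^{k/2}$, by following the maximising level.

Fix $\eta\in(0,1)$ and put $\bar q=(1-\eta)q_\beta+\eta q_\Theta$. By (16) and Lemma 2(a), $p_{t,\beta'}/(n_\beta\bar q)\le C/\eta$ for $t\in\Theta$. Hence (15) gives $\limsup M_{\beta'}(\bar q,t)/n_\beta\le V/(1-\eta)$ along the sequences in the hypothesis.

Call $t\in\Theta$ *bad* if $M_{\beta'}(\bar q,t)>n_\beta(V+\eta)/(1-\eta)$ for some $\beta'\in\mathcal I$. For every typical $t_0$ and every $R$, there is then no bad point within $R/\sqrt\lambda$ of $t_0$ once $\beta$ is small.

Let $\Theta_0\subset\Theta$ be the set on which $H$ exists and is singular. Put $\varepsilon=\eta^4$. Choose a compact $F\subset\Theta_0$ with $|\Theta_0\setminus F|<\varepsilon$, and take $\rho$ from Lemma 2(c). Let $B_\beta$ consist of the bad points outside $F^\rho$.

For fixed $R$, each typical point, each point of $F$ and each point outside $\Theta$ eventually lies outside $B_\beta^{R/\sqrt\lambda}$. Up to a null set, only $\Theta_0\setminus F$ remains. By dominated convergence, $\limsup|B_\beta^{R/\sqrt\lambda}|\le\varepsilon$.

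The set $B'=B_\beta\cup(F^\rho\cap\Theta)$ contains every bad point. By Lemma 2(b) and (c), $\limsup\bar N(B')\le C\eta^2$. Take $q=(1-\eta)\bar q+\eta q_{B'}$, or $q=\bar q$ if $B'$ is empty. Using the definition of a bad point outside $B'$ and (16) on $B'$, we obtain
$$
\limsup\ n_\beta^{-1}\sup_{\beta',t}M_{\beta'}(q,t)\le\max\Big\{\frac{V+\eta}{(1-\eta)^2},\ C\eta\Big\}.
$$
The constant $C$ does not depend on $\eta$. Letting $\eta\to0$ sufficiently slowly with $\beta$ completes the proof. ∎

### 5.4 Proofs of the Main Results

If $\Omega=0$, there are no typical points, and Lemma 4 with $V=0$ proves both theorems. We therefore assume $\Omega>0$ in their proofs.

For a probability measure $\Pi$ on $\Theta\times\mathcal I$, let $\Psi=(\int p_{t,\beta'}^2\,d\Pi)^{1/2}$. For every density $q$ and measurable set $D$, the Cauchy–Schwarz inequality gives
$$
\sup_{t,\beta'}M_{\beta'}(q,t)\ge\int\frac{\Psi^2}q\ge\Big(\int_D\Psi\Big)^2\Big/\int_Dq . \tag{17}
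$$

**Proof of Theorem 1.** For the lower bound, take $\Pi=\omega\,dt/\Omega$. Fix a typical $t_0$ and $\zeta>0$. Restrict the integral defining $\Psi$ to decisions $t^w$ with $|w|\le\sqrt{2\zeta}$. By (10), at $x=x(t_0,\zeta)$,
$$
\frac{\Psi(x)^2}{f(x)^2}\ge(1+o(1))\,\frac1{\beta^2\Omega}\Big(\frac{2\pi}\lambda\Big)^{k/2}I_2(\zeta).
$$
For $0<a\le\infty$, let $D_a=\{x(t,\zeta):t\in G,\ 0<\zeta<a\}$. Then $\int_{D_a}\Psi=\iint(\Psi/f)\hat f\,d\zeta\,dt$. Fatou's lemma and (10) give
$$
\liminf\Big(\frac{2\pi}\lambda\Big)^{k/2}\Big(\int_{D_a}\Psi\Big)^2\ge\Omega\Big(\int_0^a\sqrt{I_2(\zeta)}\,e^{-\zeta}d\zeta\Big)^2. \tag{18}
$$
For $a=\infty$, the right side is $2\Omega\,\Gamma(2+k/4)^2/\Gamma(3+k/2)=c_d\Omega$. The lower bound follows from (17).

For the upper bound, let $g_*(\zeta)=\zeta^{1+k/4}e^{-\zeta}/\Gamma(2+k/4)$ be the Gamma density in Step 2a. Near a typical $t_0$, the density $q^a_\beta$ in the coordinates $(z,\zeta)$ is $\lambda^{-k/2}\Omega^{-1}g_*(\zeta)\,\omega(t^z)/\omega_0$. By (14) and bounded convergence, (15) holds with
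$$
V=\Omega\iint\frac{p_\infty^2}{g_*}=\frac{\Omega}{(2\pi)^{k/2}}\int_0^\infty\frac{I_2(\zeta)e^{-2\zeta}}{g_*(\zeta)}d\zeta=\frac{c_d\,\Omega}{(2\pi)^{k/2}} .
$$
Lemma 4 completes the proof. ∎

**Proof of Theorem 2.** Put $\mathcal A=\int_L^{\kappa L}(\alpha m)^{k/2}dm$, which is a constant multiple of $n_\beta$. By (13), we must show that $W_\beta\sim\Omega\mathcal A\iint p_\infty^2$. Write $L'=\log(1/\beta')$. All local coordinates below are taken at level $\beta'$.

For the upper bound, fix a typical $t_0$. The point $x(t^z,\zeta)$ corresponds in Step 2b to $m=\Lambda(\|x(t^z,\zeta)\|)$. For bounded $z$ and $\zeta$, Lemma 3 gives $m=L'+O(\log L)$, which lies in the range of Step 2b. Also $\partial m/\partial\zeta\to1$. In the coordinates $(z,\zeta)$, the density $q^b_\beta$ is therefore
$$
(1+o(1))\,(\Omega\mathcal A)^{-1}\,\omega(t^z)/\omega_0 .
$$
By (14), condition (15) holds with $Vn_\beta=\Omega\mathcal A\iint p_\infty^2$, and Lemma 4 applies.

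For the lower bound, take $\Pi=(\Omega\mathcal A)^{-1}\omega(t)(\alpha L')^{k/2}dt\,dL'$. Fix a typical $t_0$ and a ratio $L'/L\in(1,\kappa)$, and put $x=s_{\beta'}(t_0)y(t_0)$.

For bounded $u$, Lemma 1(a) shows that changing the level from $\beta'$ to $\beta'e^u$ adds $u+o(1)$ to $\xi_{t^w}(x)$. Thus, by (10), for bounded $w$ and $u$,
$$
p_{t^w,\beta'e^u}(x)=(2\pi)^{k/2}\big(p_\infty(w,u)+o(1)\big)f(x)/\beta' .
$$
In the coordinates $(w,u)$, the measure $\Pi$ has density $(1+o(1))(\Omega\mathcal A)^{-1}\omega(t^w)/\omega_0$. Hence
$$
\frac{\Psi(x)}{f(x)}\ge(1+o(1))\,\frac{(2\pi)^{k/2}}{\beta'}\left(\frac{\iint p_\infty^2}{\Omega\mathcal A}\right)^{1/2}.
$$
By Lemma 1(a) and (10), the density of $X$ at $x$, in the coordinates $(t_0,L')$, is asymptotic to $\beta'(\alpha L'/2\pi)^{k/2}\omega(t_0)$. Fatou's lemma in the variables $(t_0,L'/L)$ gives
$$
\int\Psi\ge(1+o(1))\Big(\Omega\mathcal A\iint p_\infty^2\Big)^{1/2}.
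$$
The lower bound follows from (17). ∎

**Proof of Proposition 1.** (a) The Cauchy–Schwarz inequality gives
$$
\frac1{M_\beta(q_\beta,t)}\le P\big(\ell_t(\mathbf T_\beta(X))>v_\beta(t)\big)\le\bar F(cr/\log L).
$$
By (5) and Potter's bounds, the right side is at most $\exp(-cL(\log L)^{-\alpha-1/2})$.

(b) For $\sigma\in[1/2,1]$, the density of $\sigma X$ is $\sigma^{-d-\nu}b(x)e^{-\Lambda(\|x\|/\sigma)}\le2^{d+\nu}f(x)$. Hence $\mathbf T_\beta(\sigma X)$ has a density at most $2^{d+\nu}q_\beta$.

The sets $\sigma_jD_1$, with $\sigma_j=(1+1/\lambda)^{-j}$, are disjoint. At least $\lambda\log2$ of the $\sigma_j$ lie in $[1/2,1]$. For one of them, the sampler $\mathbf T_\beta(\sigma_jX)$ therefore gives $\sigma_jD_1$ mass at most $C/\lambda$. Rescaling both the losses and the sampler by $1/\sigma_j$ leaves $M_\beta$ unchanged. Now (17) and (18) with $a=1$ give the bound $c\lambda^{1+k/2}$. ∎

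**Proof of Proposition 2.** We recall the standard argument. Let $\hat K$ be the convex hull of $K$, with polar body $\hat K^\circ$, and define $G$ on all of $\mathbb R^k$. By symmetry, $\int h^{-d}dt=\frac d2|\hat K^\circ|$.

The cones $\mathcal C$ and $-\mathcal C$ are disjoint. Otherwise $y(t_1)=-y(t)$ for distinct $t,t_1\in G$. Then $y(t)$ would maximise $\ell_t-\varepsilon\ell_{t_1}$ for $0<\varepsilon<1$, making $h$ affine on a segment from $t$.

It follows that $\int_Gh\det H\,dt=d\,|\mathcal C\cap K|\le\frac d2|\hat K|$. The Cauchy–Schwarz inequality gives $\int\omega\le\frac d2(|\hat K||\hat K^\circ|)^{1/2}$. By the Blaschke–Santaló inequality (Schneider 2014), $|\hat K||\hat K^\circ|$ is at most the squared volume of the unit ball, with equality only for ellipsoids. Example 1 shows that ellipsoids attain the bound. ∎

## A FACTS ON CONVEX FUNCTIONS

Let $g:\mathbb R^k\to\mathbb R$ be convex. Its Monge–Ampère measure is $\mu_g(E)=|\partial g(E)|$.

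**(F1)** At almost every $t_0$, the function $g$ has a second-order Taylor expansion, and every $p\in\partial g(t)$ satisfies $p=\nabla g(t_0)+\nabla^2g(t_0)(t-t_0)+o(|t-t_0|)$. This is Alexandrov's theorem (Villani 2009, Theorem 14.25). We say that the Hessian exists at such points.

**(F2)** These points form a countable union of measurable sets on which $\nabla g$ is Lipschitz, so the area formula holds on them (Federer 1969, 3.1.8 and 3.2.5). In particular, $\det\nabla^2g$ is locally integrable. If $g$ is strictly convex, then $\mu_g(E)=\int_E\det\nabla^2g$ for every Borel set $E$ of such points.

**(F3)** The measure $\mu_g$ is a locally finite Borel measure, unchanged by adding an affine function to $g$. If convex functions $g_n$ converge to $g$ uniformly near a compact set $E$, then $\limsup\mu_{g_n}(E)\le\mu_g(E)$ (Gutiérrez 2001, Sections 1.1–1.2).

**(F4)** If $\varepsilon>0$ and $S=\{g\le\min g+\varepsilon\}$ is compact, then $|S|\,\mu_g(S)\ge c\,\varepsilon^k$, with $c$ depending only on $k$.

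This is a form of Alexandrov's estimate. By John's theorem, there is a centred ellipsoid $E$ such that a translate of $S$ lies between $E$ and $kE$. If $t_1$ minimises $g$, then $S-t_1\subset2kE$. For $p$ in the interior of $(\varepsilon/2k)E^\circ$, the function $g(t)-p^\top t$ is larger on $\partial S$ than at $t_1$. It thus has an interior minimum, so $p\in\partial g(S)$. Hence $|S|\mu_g(S)\ge(\varepsilon/2k)^k|E||E^\circ|$, and the last product depends only on $k$.
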